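\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{amsmath,amssymb,amsthm,enumitem,algorithm,algpseudocode}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\G}{\mathbb G}
\newcommand{\Q}{\mathbb Q}
\newcommand{\R}{\mathbb R}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\sC}{\mathsf C}
\newcommand{\dd}{\mathrm d}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

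\title{SMC-Guided Diffusion Sampling Reduces to Gradient Guidance\\ below Exponentially Many Particles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sequential Monte Carlo (SMC) is added to guided diffusion models to remove the bias of gradient guidance, and it does so as the number $M$ of particles tends to infinity. We determine what these samplers return in high dimension when $M$ is subexponential. For Lipschitz models on $\R^d$, with no product or Gaussian structure, the output of SMC with guided proposals and $N$ resampling steps can be coupled with a single \emph{uncorrected} guided sample at distance $O(d^{1/6}\log^{1/3}(MN))$. Both exponents are sharp, whereas a constant bias per coordinate amounts to a distance $\sqrt d$. With unguided proposals on a fine grid, SMC reproduces gradient guidance of strength $1-1/M$. A version without Lipschitz bounds covers multimodal priors and, for guided proposals, resampling triggered by the effective sample size. It follows that exponentially many particles are needed whenever the guidance bias is extensive. This happens already for Gaussian denoising with an exact score, and even if the weights are almost uniform at every step. The proof rests on an exclusion principle: particles with very different weight growth rates cannot coexist for long in a finite population.
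\end{abstract}

\section{Introduction}

A pretrained diffusion model \citep{song2021} can be steered towards an observation or a reward without further training. The simplest method adds to the reverse dynamics the gradient of an approximate log-likelihood \citep{chung2023}. This \emph{gradient guidance} needs one trajectory per sample, but it is biased, because the likelihood of a noisy state is not known exactly.

Sequential Monte Carlo (SMC) is the standard remedy \citep{wu2023,cardoso2024,singhal2025,skreta2025}. It runs $M$ trajectories and resamples them with weights that cancel the guidance bias as $M\to\infty$. \citet{strasman2026} bound its error by a Monte Carlo term $CM^{-1/2}$ plus the errors of the diffusion model and of its implementation. The constant $C$ depends on the problem, and in applications the dimension is far larger than $M$. What distribution does the sampler produce in that regime, and how much of the guidance bias does it remove?

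The known high-dimensional results do not answer this. The collapse of importance weights \citep{bengtsson2008,chatterjee2018} concerns a single weighting step. A diffusion sampler can take steps so short that its weights are nearly equal, and for tempered SMC this device does overcome the collapse \citep{beskos2014}. Nor are few particles always powerless: we will see that two particles, resampled often, can move the sample by a distance of order $\sqrt d$.

The answer comes from splitting each log-weight into two parts. One depends on the noise injected during the current step. Selection acts on it efficiently and turns it into a gradient drift. The other depends on the position of the particle, and it carries the whole correction of the guidance bias. We prove that a subexponential population can make almost no use of this second part, however often it is resampled.

\paragraph{Contributions.}
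\begin{itemize}[leftmargin=*,itemsep=1pt]
\item \textbf{The law of the output.} We compare the SMC output with one guided trajectory, non-asymptotically and for general drifts and twisting functions. An event that is exponentially unlikely under gradient guidance remains unlikely under SMC with subexponentially many particles (Theorems~\ref{thm:main} and~\ref{thm:ess}). For Lipschitz models the two samples can be coupled at distance $o(\sqrt d)$ (Corollary~\ref{cor:coupling}).

\item \textbf{An exponential lower bound for each instance.} Whenever the guided law is exponentially separated from the target, exponentially many particles are needed (Corollary~\ref{cor:exp}). To our knowledge, earlier lower bounds concern one weighting step, are polynomial, or use specially constructed instances; see Appendix~\ref{app:related}.

\item \textbf{A sharp cube-root law.} With guided proposals, resampling moves the sample by at most a fraction $(\log(MN)/d)^{1/3}$ of the scale $\sqrt d$. This order is attained in an example where one particle is exact and adding particles creates a bias (Theorem~\ref{thm:sharp}).
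\end{itemize}

\section{Guided diffusion sampling with SMC}

\subsection{Reverse dynamics and gradient guidance}

\paragraph{Model and target.} After a time change that absorbs the noise schedule, the reverse dynamics of a pretrained model read
\begin{equation}\label{eq:model}
\dd X_t=b_t(X_t)\,\dd t+\dd B_t,\qquad X_0\sim p_0,\qquad t\in[0,T],
\end{equation}
where $B$ is a Brownian motion in $\R^d$. For a positive likelihood or exponentiated reward $G$, the target is $\pi^\star(\dd x)\propto G(x)\,\PP(X_T\in\dd x)$. We define the target through the model and simulate all equations exactly. Initialization, score and discretization errors are therefore absent, and only the particle error remains.

\paragraph{Twisting functions.} A twisting function is a function $U\in C^{1,2}([0,T]\times\R^d)$ with $U_T=\log G$. Throughout, $b$ and $\nabla U$ are continuous, locally Lipschitz in $x$ and of linear growth, uniformly in $t$. Let $\nu\propto e^{U_0}p_0$. Gradient guidance of strength $\kappa$ is the path law $\G^\kappa$ of
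\[
\dd X_t=(b_t+\kappa\nabla U_t)(X_t)\,\dd t+\dd B_t,\qquad X_0\sim\nu .
\]
The ideal choice is $U_t(x)=\log\E[G(X_T)\mid X_t=x]$, for which $\G^1$ ends at $\pi^\star$. The defect of any other choice is measured by the residual
\[
R=\partial_tU+b\cdot\nabla U+\tfrac12\tr\nabla^2U+\tfrac12|\nabla U|^2,
\]
which vanishes in the ideal case.

\subsection{Particle approximation}

Let $h=T/N$ and $t_k=kh$. Particles move with guidance of strength $\gamma\in[0,1]$. The weight of a step is $\exp(U_{t_{k+1}}(X_{t_{k+1}})-U_{t_k}(X_{t_k}))$, multiplied by the density of \eqref{eq:model} with respect to the proposal over that step. By the formulas of It\^o and Girsanov, it equals
\begin{equation}\label{eq:weight}
W=\exp\Big(\int_{t_k}^{t_{k+1}}\big(R_t-\tfrac12|v_t|^2\big)(X_t)\,\dd t+\int_{t_k}^{t_{k+1}}v_t(X_t)\cdot\dd B_t\Big),
\qquad v=(1-\gamma)\nabla U .
\end{equation}
The case $\gamma=1$ is the continuous-time form of the twisted diffusion sampler \citep{wu2023}. The case $\gamma=0$ is Feynman--Kac steering with difference potentials \citep{singhal2025}, which uses no gradients.

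\begin{algorithm}[ht]
\caption{Twisted diffusion SMC}\label{alg:smc}
\begin{algorithmic}[1]
\State Draw $M\ge2$ independent particles from $\nu$.
\For{$k=0,\dots,N-1$}
\State \textbf{Mutate:} extend each path independently over $[t_k,t_{k+1}]$ with drift $b+\gamma\nabla U$.
\State \textbf{Weight:} compute $W_i$ from \eqref{eq:weight} and set $w_i=W_i/\sum_jW_j$.
\State \textbf{Select:} draw $M$ paths independently with probabilities $(w_i)$.
\EndFor
\State \textbf{Output:} the first path.
\end{algorithmic}
\end{algorithm}

Let $\Q$ be the law of the output path. A subscript $T$ denotes a terminal marginal. Our comparison theorems use only that each initial particle has law at most $M\nu$. They therefore also cover, with $\nu$ replaced by $p_0$, the variant that draws from $p_0$ and selects once with $e^{U_0}$.

A particle has at most $M$ offspring, so
\begin{equation}\label{eq:trivial}
\Q\le M^{N+1}\,\G^\gamma .
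\end{equation}
This is informative when $N\log M\ll d$. Our concern is what happens on finer grids.

\section{Exclusion and the law of the SMC output}

Define the effective strength, the \emph{fitness}, and the reference process with its generator by
\[
\kappa=1-\frac{1-\gamma}{M},\qquad F=R-\frac{|v|^2}{M},\qquad \G=\G^\kappa,\qquad
\cL=\partial_t+(b+\kappa\nabla U)\cdot\nabla+\tfrac12\tr\nabla^2 .
\]
We assume that $F\in C^{1,2}$. The error decomposes as
\[
\Q_T-\pi^\star=\underbrace{\Q_T-\G_T}_{\text{Particle correction}}+\underbrace{\G_T-\pi^\star}_{\text{Guidance bias}} .
\]
As $M\to\infty$ the two terms cancel. We show that for subexponential $M$ the first is too small to cancel an extensive bias.

\subsection{The two effects of selection}

The weight \eqref{eq:weight} factorizes as $W=e^{\int F}\,Y$, where
\begin{equation}\label{eq:Y}
Y=\exp\Big(\int v\cdot\dd B-\Big(\frac12-\frac1M\Big)\int|v|^2\,\dd t\Big),
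\end{equation}
and the proposal drift equals $b+\kappa\nabla U-(1-1/M)v$. In this subsection we replace $v$, in \eqref{eq:Y} and in this last expression, by a continuous, locally Lipschitz field $\tilde v$ with $h\|\tilde v\|_\infty^2\le s^2\le s_0^2$. Write $\omega_i=Y_i/\sum_jY_j$ and $\omega(H)=\sum_{i\in H}\omega_i$.

\paragraph{Selection on the noise.} The factor $Y$ turns the proposal into $\G$, while giving almost no advantage to any starting point.

\begin{proposition}[One selection step]\label{prop:step}
Let $M$ particles move independently for one step from arbitrary points. Let $\G_i$ be the law of a step of $\G$ from the starting point of particle $i$. There is $C_0=C_0(s_0)$ such that, with $\eta=C_0s^3/\sqrt M$, for every path functional $\varphi\ge0$ and every set $H$ of particles,
\begin{align}
\E[M\omega_i\,\varphi(X^i)]&\le(1+\eta)\,\G_i[\varphi^2]^{1/2}, &
\E[\varphi(X^i)]&\le C_0\,\G_i[\varphi^2]^{1/2},\label{eq:step1}\\
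|\E[M\omega_i]-1|&\le\eta, &
\E[(M\omega(H)-|H|)^2]&\le C_0|H| .\label{eq:step2}
\end{align}
\end{proposition}

\paragraph{Selection on the fitness.} The factor $e^{\int F}$ behaves differently because fitness is inherited. Give each particle a type $u_i\in[0,1]$, passed on to its offspring. Resample multinomially at each step with weights $g_iY_i$, where
\begin{equation}\label{eq:types}
|\log g_i-au_i|\le a/24 .
\end{equation}
Here $a>0$, and the $g_i$ may otherwise depend arbitrarily on all paths generated so far.

\begin{proposition}[Exclusion]\label{prop:excl}
Fix $s_0$ and $a_1\ge1$. Suppose either that $s=0$, or that $a\le a_1$ and $\eta\le a/(32a_1)$. From any initial population, the probability that a type in $[0,1/3]$ and a type in $[2/3,1]$ are both present after $n$ steps is at most $CM^2e^{-can}$. The constants $c,C>0$ depend only on $s_0$ and $a_1$.
\end{proposition}

The fitter class need not be the survivor: when $a$ is small, resampling noise often removes it. Bounding only the probability of coexistence is what makes the rate uniform in the resampling frequency. The proofs are in Appendix~\ref{app:selection}.

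\subsection{Comparison with gradient guidance}

Our first assumption introduces the size $D$ of the conditioning problem. One may think of $D$ as the number of coordinates on which the guidance acts.

\begin{assumption}[Size]\label{ass:size}
There are $D,L\ge1$ and a closed convex set $\sC$ such that $\G(X_t\in\sC\text{ for all }t)\ge1-e^{-D}$ and, on $[0,T]\times\sC$,
\[
|\nabla U|^2\le LD,\qquad |F|\le LD,\qquad |\nabla F|^2\le LD,\qquad |\cL F|\le LD .
\]
\end{assumption}

These are the orders of magnitude of a sum of $D$ smooth local terms. No bound is placed on the Lipschitz constant of $b$, so priors with distant modes are allowed. The second assumption is stronger and gives the sharp rate.

\begin{assumption}[Lipschitz model]\label{ass:lip}
The maps $b_t$ and $\nabla U_t$ are $L$-Lipschitz and have norm at most $L\sqrt d$ at the origin. The law $\nu$ is the image of $\mathcal N(0,I_d)$ under a map with the same two properties. Both $f=F_t$ and $f=\cL F_t$ satisfy $|f(0)|\le Ld$ and $|\nabla f(x)|\le L(\sqrt d+|x|)$.
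\end{assumption}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass:size} let $\theta=1/2$. Under Assumption~\ref{ass:lip} let $\theta=2/3$ and $D=d$. Suppose that $\gamma=1$ or $N\ge D$. For $\delta\in(0,1/2]$ set
\[
\ell=\log\frac{MN}{\delta},\qquad
K=D\Big[\Big(\frac\ell D\Big)^{\theta}+(1-\gamma)\sqrt{\frac{D}{MN}}\Big].
\]
There are $c_*,C>0$, depending only on $L$ and $T$, such that if $K\le c_*D$, then for every measurable set $E$ of paths,
\begin{equation}\label{eq:main}
\Q(E)\le\delta+e^{CK}\,\G(E)^{1/2}.
\end{equation}
\end{theorem}

\begin{proof}[Sketch of proof]
Suppose that the fitness values in the population stay within a range $\Delta$. Then Proposition~\ref{prop:step} gives \eqref{eq:main} with an exponent of order $\Delta+N\eta$. It remains to bound $\Delta$.

By Proposition~\ref{prop:excl}, selection removes a third of the range in a time $\tau\approx\ell/\Delta$. During that time a lineage is amplified by at most $e^{O(\ell)}$. Hence no lineage sees a Brownian fluctuation of its fitness much larger than $\sqrt{D\tau\ell}$. The two effects balance at $\Delta\approx D^{1/3}\ell^{2/3}$. The drift $\cL F$ adds at most $O(D\tau)$, which leads to $\theta=1/2$. Under Assumption~\ref{ass:lip} this drift is nearly the same for all particles, which leads to $\theta=2/3$. The full proof is in Appendix~\ref{app:main}.
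\end{proof}

In practice one often lets the weights accumulate and resamples only when they become uneven. Call a rule \emph{$a_0$-triggered} if it may depend on the whole past, always resamples at $T$, and resamples at an earlier grid time only when the accumulated weights satisfy $\max_iw_i\ge e^{a_0}\min_iw_i$. Resampling when the effective sample size $1/\sum_iw_i^2$ is at most $e^{-a_0}M$ is such a rule.

\begin{theorem}[Adaptive resampling]\label{thm:ess}
Let $\gamma=1$ and $a_0>0$, and let Assumption~\ref{ass:size} hold. For every $a_0$-triggered rule, \eqref{eq:main} holds with $K=\sqrt{D\ell}$ whenever $K\le c_*D$. The constants depend only on $L$, $T$ and $a_0$.
\end{theorem}

\subsection{Interpretation and controlled examples}

For Lipschitz models, Theorem~\ref{thm:main} identifies the output up to a small displacement.

\begin{corollary}[Coupling]\label{cor:coupling}
Under Assumption~\ref{ass:lip} and the conditions of Theorem~\ref{thm:main}, there is a coupling of $X\sim\Q_T$ and $X'\sim\G_T$ such that, with probability at least $1-2\delta$,
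\[
\frac{|X-X'|}{\sqrt d}\le C\Big(\frac{\ell}{d}\Big)^{1/3}+C\sqrt{1-\gamma}\,\Big(\frac d{MN}\Big)^{1/4}.
\]
\end{corollary}

Suppose that $\log(MN)=o(d)$. With guided proposals, the whole particle system changes the guided sample by $o(1)$ per coordinate. With unguided proposals and $N\gg d$, it produces gradient guidance of strength $1-1/M$, for every $M\ge2$.

The exponent $K$ still allows SMC to make a subextensive number of decisions, such as reweighting a few modes. This agrees with its success on mixtures with a scalar observation in \citet{strasman2026}. An error that is spread over all coordinates cannot be repaired.

\begin{corollary}[Exponential lower bound]\label{cor:exp}
Let Assumption~\ref{ass:size} hold, and let $E\subset\R^d$ satisfy $\G_T(E)\le e^{-\varepsilon D}$ for some $\varepsilon>0$. There is $c=c(\varepsilon,L,T)>0$ with the following property. If $MN\le e^{cD}$, and either $\gamma=1$, or $N\ge D$ and $MN\ge D/c$, then
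\[
\|\Q_T-\pi^\star\|_{\rm TV}\ge\pi^\star(E)-2e^{-cD}.
\]
For $\gamma=1$ the same holds for $a_0$-triggered rules, with $c$ depending also on $a_0$.
\end{corollary}

\paragraph{Gaussian denoising.} Let the prior be $\mathcal N(0,I_d)$, with its exact reverse drift $b(x)=-x/2$ and $p_0=\mathcal N(0,I_d)$. Let $G(x)=\exp(-|\mathbf y-x|^2/(2\sigma^2))$ with $|\mathbf y|\le L_0\sqrt d$. The twist of \citet{chung2023} and \citet{wu2023} evaluates the likelihood at the denoised state:
\[
U_t(x)=\log G\big(e^{-(T-t)/2}x\big).
\]

\begin{proposition}\label{prop:denoise}
In this model with $\gamma=1$, there is $c=c(\sigma,L_0,T)>0$ such that $\|\Q_T-\pi^\star\|_{\rm TV}\ge1-3e^{-cd}$ whenever $MN\le e^{cd}$.
\end{proposition}

For subexponential $N$, any bound $CM^{-1/2}$ on the error of bounded test functions must therefore have $C$ exponential in $d$. The failure cannot be seen in the weights. For $N=d^2$, the proof of Theorem~\ref{thm:main} shows that all particles stay in $\sC$ with high probability. The weights in each step then agree up to a factor $1+O(1/d)$, and the effective sample size is $(1-o(1))M$ throughout.

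\paragraph{Sharpness.} Let $T=1$, $b=0$, $p_0=\mathcal N(0,I_d)$, $G(x)=e^{\sqrt d\,x_1}$ and $\gamma=1$.

\begin{theorem}\label{thm:sharp}
There are universal constants $c,C,L$ and a twist satisfying Assumption~\ref{ass:lip} for which $\G_T=\pi^\star$ and the following holds. If $M\ge2$, $N\ge C$ and $N^3\log M\le cd$, then
\[
c\sqrt{N\log M}\le\Q_T[x_1]-\pi^\star[x_1]\le C\sqrt{N\log M},
\]
and some half-space $E$ has $\Q_T(E)\ge c$ and $\G_T(E)\le e^{-cN\log M}$.
\end{theorem}

Take $d\le M\le e^{o(d)}$, a small fixed $\delta$, and $N\asymp(d/\log M)^{1/3}$. Then $N\log M\asymp d^{1/3}\ell^{2/3}$. So for $\gamma=1$, the order of $K$ under Assumption~\ref{ass:lip} and the distance in Corollary~\ref{cor:coupling} are both optimal. The example also shows that accuracy is not monotone in $M$. One particle is exact, and on a fixed grid the bias grows like $\sqrt{\log M}$ over an exponentially long range of $M$.

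\section{Discussion}

Below exponentially many particles, the extensive features of an SMC-guided sample are those of gradient guidance. This gives a criterion for the design of potentials, a question raised by \citet{strasman2026}. When the conditioning acts on many coordinates, the guided process must already be accurate coordinate by coordinate. Consistency of the weights does not compensate for an error of that size.

The results have three limits. First, we treat multinomial resampling; systematic and stratified resampling would need their own exclusion estimate. Second, for unguided proposals, the grids with $D/\log M\lesssim N<D$ fall between \eqref{eq:trivial} and Theorem~\ref{thm:main}, as does the case of bounded $M$ with $N\asymp D$. Third, the constants depend on $L$ and $T$. In particular, the lower bound does not apply to samplers that insert long Markov chain corrections, since these lengthen the horizon.

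\appendix

\section{Related work}\label{app:related}

\paragraph{Guarantees for guided SMC.} Consistency as $M\to\infty$ follows from Feynman--Kac theory \citep{delmoral2004,wu2023}, and \citet{strasman2026} add the errors of the diffusion model. \citet{zhulu2026} and \citet{golowich2026} obtain polynomial bounds when the twist is accurate, in Bellman error and in $\chi^2$ divergence respectively. We study twists with an error of constant order per coordinate, for which such bounds are exponential.

\paragraph{Lower bounds.} \citet{bengtsson2008} and \citet{chatterjee2018} treat one importance weighting. \citet{surace2019} give heuristic and numerical evidence that resampling does not rescue continuous-time particle filters. \citet{golowich2026} and \citet{zhu2026} give examples where SMC needs a number of particles growing like $\sqrt N$ and $N$ respectively. \citet{gupta2024} prove cryptographic hardness for all algorithms on a constructed prior. Our bound concerns one family of algorithms, but it applies to every instance that satisfies the assumptions, including easy ones, and it describes the output.

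\paragraph{Selection as a gradient step.} That value-weighted selection among Gaussian candidates from a common point approximates a gradient step is the basis of the method of \citet{zhu2026}. Proposition~\ref{prop:step} is a form of this observation for particles at different points. The main work here is to show that later selections add almost nothing to it.

\paragraph{Population genetics.} The idea that selective advantage limits the information gained by a population goes back to \citet{kimura1961}. The cube-root scaling is that of travelling fitness waves with diffusive mutation \citep{tsimring1996,cohen2005,neher2013}, which \citet{roberts2021} study rigorously through a one-dimensional branching Brownian motion. These works suggested the balance in the sketch of Theorem~\ref{thm:main}. We use none of their results. The first-moment bound \eqref{eq:mto} below is a variant of the many-to-one formula for branching processes.

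\section{Selection estimates}\label{app:selection}

\subsection{Proof of Proposition~\ref{prop:step}}

Constants depend only on $s_0$, and time runs over $[0,h]$. Let $Y_j$ and $\omega_j$ denote the running versions of these quantities. Write $v_j=\tilde v_t(X^j_t)$ and $\bar Y=M^{-1}\sum_jY_j$. Fix $i$ and put
\[
q_j=\one_{j=i}-1/M,\qquad e_j=\omega_j-1/M .
\]
The vectors $q$ and $e$ have Euclidean norm at most one. Let $\Lambda$ be the stochastic exponential of $\sum_jq_j\int v_j\cdot\dd B^j$, and let $\PP'=\Lambda_h\PP$. Under $\PP'$, the processes $\tilde B^j=B^j-q_j\int v_j\,\dd t$ are independent Brownian motions. Particle $i$ then has drift $b+\kappa\nabla U$, so its law is $\G_i$.

Since $\dd Y_j=Y_j(v_j\cdot\dd B^j+|v_j|^2\dd t/M)$, It\^o's formula gives
\[
\dd\log\bar Y=\sum_j\omega_jv_j\cdot\dd B^j+\sum_j\Big(\frac{\omega_j}M-\frac{\omega_j^2}2\Big)|v_j|^2\,\dd t .
\]
Set $\Theta=M\omega_i/\Lambda=Y_i/(\bar Y\Lambda)$. Using $q_j^2/2=(\frac12-\frac1M)\one_{j=i}+\frac1{2M^2}$, we obtain
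\begin{align*}
\dd\log\Theta&=-\sum_je_jv_j\cdot\dd B^j+\frac12\sum_je_j^2|v_j|^2\,\dd t\\
&=-\sum_je_jv_j\cdot\dd\tilde B^j+\sum_j\Big(\frac{e_j^2}2-q_je_j\Big)|v_j|^2\,\dd t .
\end{align*}
Under either measure, $\log\Theta$ and each $\log Y_j$ have quadratic variation at most $s^2$ and total drift at most $2s^2$ in absolute value. Hence $\|\Theta\|_4\le C$, $\|Y_j-1\|_4\le Cs$ and $\|Y_j^{-1}\|_4\le C$ at all times. Jensen's inequality gives $\|\bar Y^{-1}\|_4\le C$. Moreover
\[
|e|^2=\frac{\sum_j(Y_j-\bar Y)^2}{M^2\bar Y^2}\le\frac{\sum_j(Y_j-1)^2}{M^2\bar Y^2},
\qquad\text{so}\qquad \E'|e|^2\le\frac{Cs^2}M .
\]
For $p\in\{1,2\}$, the drift of $\Theta^p$ under $\PP'$ is $\Theta^p\sum_j\big(\frac{p(p+1)}2e_j^2-pq_je_j\big)|v_j|^2$. Therefore
\[
|\E'\Theta_h^p-1|\le5\|\tilde v\|_\infty^2\int_0^h\E'\big[\Theta_t^p\,|e_t|\big]\,\dd t\le\frac{Cs^3}{\sqrt M}.
\]
As $\E[M\omega_i\varphi(X^i)]=\E'[\Theta_h\varphi(X^i)]$, this gives the first bound in \eqref{eq:step2} and, by Cauchy--Schwarz, the first bound in \eqref{eq:step1}. The second bound in \eqref{eq:step1} also follows from Cauchy--Schwarz, since the density of the proposal with respect to $\G_i$ has second moment at most $e^{s^2}$.

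Under $\PP$ the $Y_j$ are independent and $1\le\E Y_j\le e^{s^2/M}$. Thus $\|\sum_{j\in H}(Y_j-1)\|_4\le C|H|^{1/2}$ for every $H$. Apply H\"older's inequality to
\[
M\omega(H)-|H|=\bar Y^{-1}\Big(\sum_{j\in H}(Y_j-1)-|H|(\bar Y-1)\Big)
\]
to get the last bound. \qed

\subsection{Proof of Proposition~\ref{prop:excl}}

Let $H^+$ and $H^-$ be the sets of particles with types in $[2/3,1]$ and $[0,1/3]$. Let $x$ and $y$ be their sizes, and $z=\min(x,y)$. A prime denotes the value after one step. Given the weights, $(x',y',M-x'-y')$ is multinomial, with first two probabilities
\[
p^+=e^{\alpha}\omega(H^+),\qquad p^-=e^{\beta}\omega(H^-).
\]
Here $e^\alpha$ is the $Y$-weighted mean of $g$ over $H^+$, divided by its $Y$-weighted mean over all particles, and $e^\beta$ is defined in the same way from $H^-$. By \eqref{eq:types},
\begin{equation}\label{eq:ab}
\alpha-\beta\ge a/4,\qquad|\alpha|,|\beta|\le4a/3 .
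\end{equation}
For a nonempty class the second bound holds with $13a/12$. If a class is empty, we can therefore choose its exponent so that \eqref{eq:ab} still holds.

Let $p_*=\min(p^+,p^-)\le1/2$. Given the weights, $z'$ is at most a binomial variable with parameters $(M,p_*)$. Concavity of $p\mapsto\log(1-p(1-e^{-\zeta}))$ on $[0,1/2]$ gives, for $\zeta\in(0,\infty]$,
\begin{equation}\label{eq:laplace}
\E[e^{-\zeta z'}\mid\text{weights}]\ge e^{-Mp_*\psi(\zeta)},\qquad\psi(\zeta)=-2\log\frac{1+e^{-\zeta}}2 .
\end{equation}

\paragraph{Case 1: $s=0$ and $a\ge a_*$, for a fixed $a_*>0$.} Condition on the weights, and suppose $z\ge1$. Here $\omega_i=1/M$. Shifting one index in the multinomial sum shows that
\[
\E\Big[\frac{y'}{x'+1}\Big]\le\frac{p^-}{p^+}\le e^{-a/4}\,\frac yx .
\]
Let $V=(y/(x+1))^\lambda\one_{z\ge1}$. We claim that, for a small $\lambda=\lambda(a_*)\in(0,1)$,
\begin{equation}\label{eq:onestep}
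\E[V'\mid\text{weights}]\le e^{-\lambda a/8}\,V .
\end{equation}
If $x\ge8/a$, this follows from Jensen's inequality and $1+1/x\le e^{a/8}$. Otherwise $a<8$ and $Mp_*\le8e^{11}/a_*$. Then \eqref{eq:laplace} with $\zeta=\infty$ gives $\PP(z'=0)\ge\epsilon_0$ for some $\epsilon_0=\epsilon_0(a_*)>0$. H\"older's inequality gives $\E V'\le2^\lambda(1-\epsilon_0)^{1-\lambda}V$, which is at most $e^{-\lambda}V$ for small $\lambda$. This proves \eqref{eq:onestep}.

When $z\ge1$ we have $M^{-\lambda}\le V\le M^\lambda$. So coexistence after $n$ steps has probability at most $M^2e^{-\lambda an/8}$. Taking $a_*=1$ settles the proposition when $s=0$ and $a\ge1$.

\paragraph{Case 2: $a\le a_1$ and $\eta\le a/(32a_1)$.} Consider a block of $r=\lceil1/a\rceil$ steps, so that $1\le ar\le1+a_1$. Let $\cF_k$ be the history up to and including the $k$th selection of the block, and suppose $z_0\ge1$.

\emph{The ratio of the two classes.} Put
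\[
\tilde\alpha_k=\alpha_k+\log\frac{\E[M\omega(H^+)\mid\cF_k]}{x_k},\qquad
\tilde\beta_k=\beta_k+\log\frac{\E[M\omega(H^-)\mid\cF_k]}{y_k},
\]
with $0/0=1$. By \eqref{eq:step2}, each correction is at most $a/16$ in absolute value. Hence $\tilde\alpha_k-\tilde\beta_k\ge a/8$ and $|\tilde\alpha_k|\le2a$. By construction,
\[
\xi_k=x_k\exp\Big(-\sum_{j<k}\tilde\alpha_j\Big),\qquad
\upsilon_k=y_k\exp\Big(-\sum_{j<k}\tilde\beta_j\Big)
\]
are martingales. Conditioning on the weights and using \eqref{eq:step2},
\[
\Var(x_{k+1}e^{-\alpha_k}\mid\cF_k)\le\E[e^{-\alpha_k}M\omega(H^+)\mid\cF_k]+\Var(M\omega(H^+)\mid\cF_k)\le Cx_k .
\]
It follows that $\Var(\xi_r)\le C_2rx_0$ for a constant $C_2\ge1$.

Let $C_3=e^{2(1+a_1)}$, $k_1=32C_2r$, $k_0=C_3k_1$ and $\rho=y/(x+k_0)$. Then $\rho_r\le e^{-1/8}\upsilon_r/(\xi_r+k_1)$. Apply the identity $S^{-1}=\mu^{-1}-(S-\mu)\mu^{-2}+(S-\mu)^2\mu^{-2}S^{-1}$ with $S=\xi_r+k_1\ge k_1$ and $\mu=\E S$. It gives $\E[1/(\xi_r+k_1)]\le e^{1/32}/(x_0+k_1)$. By Cauchy--Schwarz,
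\begin{equation}\label{eq:ratio}
\Big(\E\sqrt{\rho_r/\rho_0}\Big)^2\le e^{-3/32}\,\frac{x_0+k_0}{x_0+k_1}\le
\begin{cases}e^{-1/16}&\text{if }x_0\ge32k_0,\\ C_3&\text{always.}\end{cases}
\end{equation}

\emph{Extinction of a small class.} By \eqref{eq:ab} and \eqref{eq:step2}, $\E[Mp_*\mid\cF_k]\le e^{2a}z_k$. So \eqref{eq:laplace} and Jensen's inequality give
\[
\E[e^{-\zeta z_{k+1}}\mid\cF_k]\ge\exp\big(-e^{2a}\psi(\zeta)z_k\big).
\]
Thus $\PP(z_r=0)\ge e^{-\zeta_rz_0}$, where $\zeta_0=\infty$ and $\zeta_{j+1}=e^{2a}\psi(\zeta_j)$. Since $\psi(\zeta)=\zeta-2\log\cosh(\zeta/2)$, the function $1/\psi(\zeta)-1/\zeta$ is positive and continuous. Its limits at $0$ and $\infty$ are $1/4$ and $1/(2\log2)$, so it is at least some $c>0$. Hence $1/\zeta_r\ge cre^{-2ar}\ge cr/C_3$. If $x_0<32k_0$, then $z_0\le Cr$, and so $\PP(z_r=0)\ge\epsilon_1$ for a constant $\epsilon_1>0$.

\emph{Conclusion.} Let $V=\rho^\lambda\one_{z\ge1}$ with $0<\lambda<1/2$. By H\"older's inequality,
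\[
\E V_r\le V_0\Big(\E\sqrt{\rho_r/\rho_0}\Big)^{2\lambda}\,\PP(z_r\ge1)^{1-2\lambda}.
\]
The factor multiplying $V_0$ is at most $e^{-\lambda/16}$ if $x_0\ge32k_0$. Otherwise it is at most $C_3^\lambda(1-\epsilon_1)^{1-2\lambda}$, which is also at most $e^{-\lambda/16}$ for small $\lambda$. When $z\ge1$ we have $1/(M+k_0)\le\rho\le M/k_0$. Iterating over $\lfloor n/r\rfloor\ge an/(1+a_1)-1$ blocks gives
\[
\PP(z_n\ge1)\le(2M^2)^\lambda e^{-\lambda\lfloor n/r\rfloor/16}\le CM^2e^{-can}. \tag*{\qed}
\]

\section{Proof of the comparison theorems}\label{app:main}

Write $P_\sC$ for the Euclidean projection onto $\sC$.

\subsection{Concentration of Lipschitz models}

\begin{lemma}\label{lem:conc}
Under Assumption~\ref{ass:lip}, there is $L'=L'(L,T)$ such that Assumption~\ref{ass:size} holds with $D=d$ and constant $L'$. Moreover, for a bounded measurable function $t\mapsto m_t$, every Borel set $E$ and every $r>0$,
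\begin{align}
\G\Big[\exp\Big(\frac{\one_\sC(X_t)\,(\cL F_t(X_t)-m_t)^2}{L'd}\Big)\Big]&\le2,\label{eq:subg}\\
\G_T(E)\;\G_T\big(\operatorname{dist}(\cdot,E)>r\big)&\le e^{-r^2/L'}.\label{eq:enlarge}
\end{align}
\end{lemma}

\begin{proof}
Write $X_0$ as the image of a standard Gaussian vector $\xi$. Gr\"onwall's lemma gives $\sup_t|X_t|\le C(\sqrt d+|\xi|+\sup_t|B_t|)$. So the path stays in a ball $\sC$ of radius $C'\sqrt d$ with probability at least $1-e^{-d}$. The bounds of Assumption~\ref{ass:size} hold on this ball.

By Gr\"onwall's lemma again, $X_t$ is a $C$-Lipschitz function of $(\xi,B)$ along Cameron--Martin directions. The Gaussian concentration inequality \citep[Section~4.5]{bogachev1998} states that a real functional with this property exceeds its mean by $r$ with probability at most $e^{-r^2/(2C^2)}$. The function $\cL F_t\circ P_\sC$ is $C\sqrt d$-Lipschitz, which gives \eqref{eq:subg} with $m_t$ its mean. Finally, let $\mu$ be the mean of $\operatorname{dist}(X_T,E)$. The two factors in \eqref{eq:enlarge} are at most $e^{-\mu^2/(2C^2)}$ and $e^{-(r-\mu)_+^2/(2C^2)}$, and $\mu^2+(r-\mu)_+^2\ge r^2/2$.
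\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

If $\theta=2/3$, use Lemma~\ref{lem:conc} and rename $L'$ as $L$. If $\theta=1/2$, set $m_t=0$. We choose a large constant $A_1$, then a large constant $A_2\ge1$, and then a small $c_*\le1/A_2$. Until the last step, the constants $c,C,C_1$ do not depend on $A_2$. Set
\[
\tau=(\ell/D)^{1-\theta},\qquad\Delta=A_2K .
\]
Then $1\le\ell\le\ell/\tau\le K\le\Delta\le D$ and $\tau^3\le\ell/D$.

If $N<1/\tau$, then $N<D$, so $\gamma=1$. In that case \eqref{eq:trivial} proves the theorem, because $(N+1)\log M\le2K$. We assume from now on that $h\le T\tau$.

\paragraph{Step 1: windows.} For $j\ge0$ let
\[
\Delta_j=\max\{\Delta,\,2LD(3/4)^j\},\qquad a^{(j)}=h\Delta_j,\qquad n_j=\lceil A_1\ell/a^{(j)}\rceil .
\]
Divide $[0,T]$ into consecutive windows $I_j=[s_j,s_{j+1}]$ of $n_j$ steps, cutting the last one at $T$. Their lengths satisfy
\begin{equation}\label{eq:length}
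|I_j|\le A_1\ell/\Delta+h\le(A_1+T)\tau .
\end{equation}
At most $C\log(eD/\ell)\le C/\tau$ windows have $\Delta_j>\Delta$. At most $1+T\Delta/(A_1\ell)$ have $\Delta_j=\Delta$. So there are at most $C\Delta/\ell$ windows, and also at most $N$.

\paragraph{Step 2: an auxiliary particle system.} We modify Algorithm~\ref{alg:smc} in two ways. First, we replace $v$ by $\tilde v=v\circ P_\sC$ in \eqref{eq:Y} and in the proposal drift $b+\kappa\nabla U-(1-1/M)v$. Second, at time $s_j$, let $f_j$ be the smallest fitness in the population, and give each particle the type
\[
u=\min\{1,\,(F_{s_j}(X_{s_j})-f_j)/\Delta_j\}.
\]
During $I_j$ the type is inherited and the weight is $gY$. Here $\log g$ is the integral over the step of
\begin{equation}\label{eq:centred}
F_t(X_t)-f_j-\int_{s_j}^tm_r\,\dd r ,
\end{equation}
after clipping the integrand to $[\Delta_j(u-\frac1{24}),\Delta_j(u+\frac1{24})]$. Thus \eqref{eq:types} always holds, with $a=a^{(j)}$.

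We may take $s^2=(1-\gamma)^2LDh$, $s_0^2=LT$ and $a_1=\max(1,2LT)$. If $\gamma=1$ then $s=0$. Otherwise $N\ge D$, so $a^{(j)}\le a_1$ and
\[
\eta\le Ch(1-\gamma)D\sqrt{D/(MN)}\le ChK\le Ca^{(j)}/A_2 .
\]
For large $A_2$, Propositions~\ref{prop:step} and~\ref{prop:excl} therefore apply in every window. Choose $A_1\ge a_1$ so large that $NCM^2e^{-cA_1\ell}\le\delta/3$, with the constants of Proposition~\ref{prop:excl}. Then, except with probability $\delta/3$:
\begin{equation}\label{eq:sweep}
\text{at the end of each uncut window, the types lie in an interval of length }2/3 .
\end{equation}

\paragraph{Step 3: a first-moment bound.} For a set $E$ of paths, let $\varphi_k=\G(E\mid X_{[0,t_k]})^{1/2}$, defined for every history through the transition laws of $\G$. Let $S_k$ be the sum of $\varphi_k$ over the auxiliary population after selection at $t_k$, and let $\cF_k$ be the history at that point.

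Given the weights, particle $i$ has $Mw_i\le e^{2a}M\omega_i$ offspring on average. So \eqref{eq:step1} gives
\[
\E[S_{k+1}\mid\cF_k]\le e^{2a}(1+\eta)S_k\le e^{3a}S_k .
\]
If $a^{(j)}\le A_1\ell$, these factors multiply over $I_j$ to at most $e^{6A_1\ell}$. If $a^{(j)}>A_1\ell$, then $n_j=1$ and $s=0$, and we use the factor $M\le e^\ell$ instead. By Step~1 and $\E S_0\le M^2\G(E)^{1/2}$, there is $C_1$ such that
\begin{equation}\label{eq:mto}
\E S_k\le M^2e^{C_1\Delta}\,\G(E)^{1/2}\quad\text{for all }k,\qquad
\E S_k\le e^{6A_1\ell}\,\E S_{s_j/h}\quad\text{for }t_k\in I_j .
\end{equation}
Suppose that $E$ depends only on the path up to $t_{k+1}$. By the second bound in \eqref{eq:step1}, the expected number of paths in $E$ just \emph{before} selection at $t_{k+1}$ is at most $C_0\E S_k$. This lets us control all proposed paths, including those that are discarded at once.

\paragraph{Step 4: no proposed path leaves $\sC$ or has an atypical drift.} Let $\mathcal B$ be the set of paths that leave $\sC$ or satisfy, for some $j$,
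\[
\int_{I_j}\one_\sC(X_t)\,|\cL F_t(X_t)-m_t|\,\dd t>\Delta/48 .
\]
If $\theta=1/2$, this integral is at most $LD|I_j|\le CK$, so the inequality never holds when $A_2$ is large. If $\theta=2/3$, then \eqref{eq:subg} and Jensen's inequality for the time average bound its $\G$-probability by
\[
2\exp\Big(-\frac{\Delta^2}{48^2LD|I_j|^2}\Big)\le2e^{-cA_2\Delta}.
\]
Here we used \eqref{eq:length} and $D\tau^2=\ell/\tau\le K$. In both cases $\G(\mathcal B)\le e^{-D}+2Ne^{-cA_2\Delta}$.

For each $k$, apply Step~3 to the event that one of these violations has occurred by time $t_{k+1}$. Since $M^2N^{3/2}\le\delta e^{2\Delta}$, the probability that this ever happens for a proposed path is at most
\[
C_0NM^2e^{C_1\Delta}\,\G(\mathcal B)^{1/2}\le C\delta\,e^{(C_1+2)\Delta}\big(e^{-D/2}+e^{-cA_2\Delta/2}\big).
\]
This is at most $\delta/3$ for large $A_2$ and small $c_*$, because $1\le\Delta\le A_2c_*D$.

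\paragraph{Step 5: no proposed path has a large fluctuation.} The path functional
\[
\mathcal M_t=F_t(X_t)-F_0(X_0)-\int_0^t\cL F_r(X_r)\,\dd r
\]
is a local martingale under $\G$. Its quadratic variation grows at rate at most $LD$ inside $\sC$. Let $\mathcal B_j$ be the event that, for some $t\in I_j$, the path stays in $\sC$ on $[s_j,t]$ and $|\mathcal M_t-\mathcal M_{s_j}|>\Delta/48$. For every history, the exponential martingale inequality gives
\[
\G(\mathcal B_j\mid X_{[0,s_j]})\le2\exp\Big(-\frac{c\Delta^2}{D\tau}\Big)\le2e^{-cA_2^2\ell},
\]
because $\Delta\ge A_2\ell/\tau$ and $D\tau^3\le\ell$. Now use the second bound in \eqref{eq:mto}, which pays only for the current window. The probability that such a violation ever occurs for a proposed path is at most
\[
2C_0NMe^{6A_1\ell}e^{-cA_2^2\ell/2},
\]
and this is at most $\delta/3$ for large $A_2$.

\paragraph{Step 6: the two systems coincide.} Let $\Omega$ be the event that \eqref{eq:sweep} holds and that no violation from Steps~4 and~5 occurs. Then $\PP(\Omega)\ge1-\delta$.

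We show by induction that, on $\Omega$, the fitness range at time $s_j$ is at most $\Delta_j$. For $j=0$ this follows from $|F|\le LD$ on $\sC$. If it holds for $j$, then \eqref{eq:centred} equals $\Delta_ju$ at time $s_j$. By Steps~4 and~5 it then changes by at most $\Delta/24\le\Delta_j/24$ during $I_j$, so no clipping occurs. By \eqref{eq:sweep}, the range at the end of an uncut window is at most $(\frac23+\frac1{12})\Delta_j\le\Delta_{j+1}$.

On $\Omega$ we also have $\tilde v=v$ along every proposed path. So the auxiliary weights are those of Algorithm~\ref{alg:smc}, up to a factor common to all particles. Run the two systems with the same initial particles, Brownian motions and resampling variables. They then coincide on $\Omega$. Since the final particles are exchangeable, \eqref{eq:mto} gives
\[
\Q(E)\le\delta+M^{-1}\E S_N\le\delta+e^{(C_1+1)A_2K}\,\G(E)^{1/2}. \tag*{\qed}
\]

\begin{remark}[Euler kernels and state potentials]
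For $\gamma=1$ and $\theta=1/2$, the proof also covers Euler mutation on a refinement of the selection grid, with potentials $e^{hR}$ evaluated at the selection times. This is the form of algorithm studied by \citet{strasman2026}. One lets $\G$ be the law of the interpolated Euler scheme and adds to Assumption~\ref{ass:size} the bound $|b|^2\le LD$ on $\sC$. Freezing the drift of $X$ then changes the drift of $F_t(X_t)$ by at most $CD$, which affects only the constants in Step~4. The weights enter the proof only through the range of values of $F$ during a step.
\end{remark}

\subsection{Proof of Theorem~\ref{thm:ess}}

Here $Y=1$ and particles move according to $\G$. Let $\tau=\sqrt{\ell/D}$ and $\Delta=A_2K$, with constants chosen in the same order as before and $A_2\ge A_1\ge1$. Call a path \emph{regular} if it stays in $\sC$ and, for all $t'<t$,
\[
|F_t(X_t)-F_{t'}(X_{t'})|\le\frac\Delta{24}\Big\lceil\frac{t-t'}\tau\Big\rceil .
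\]
For this inequality it suffices that $F$ moves by at most $\Delta/72$ from its initial value on each interval $[k\tau,(k+1)\tau]$. On such an interval the drift contributes at most $LD\tau=LK$. Since $\Delta^2/(D\tau)=A_2\Delta$, the exponential martingale inequality gives, for large $A_2$,
\begin{equation}\label{eq:irreg}
\G(\text{irregular})\le e^{-D}+2\lceil T/\tau\rceil e^{-cA_2\Delta}.
\end{equation}

Let $\Gamma$ be the running sum of $\log(M\max_iw_i)$ over the resampling times. For any set $E$, the process
\begin{equation}\label{eq:super}
e^{-\Gamma}\sum_{i=1}^M\G(E\mid\text{current path of particle }i),
\end{equation}
observed after each mutation and each selection, is a nonnegative supermartingale. Its initial mean is at most $M^2\G(E)$. We now bound $\Gamma$ up to the first time that an irregular path is proposed.

\paragraph{Random windows.} A window that starts at time $t$ has \emph{level} $\Delta'=\max\{\Delta,\text{ fitness range at }t\}$. It ends just after the first resampling at or after $t+A_1\ell/\Delta'$, or at $T$ if there is none. The next window starts there. Note that $A_1\ell/\Delta'\le\tau$. Call a window \emph{short} if its length is at most $\tau$, and \emph{long} otherwise. Define types at the start of each window as in Step~2, with $\Delta'$ in place of $\Delta_j$.

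Consider a resampling before $T$, within time $\tau$ of the start of its window, at which all paths are regular. Up to a common factor, the weights satisfy \eqref{eq:types}, with $a$ equal to $\Delta'$ times the time since the previous resampling. The trigger condition forces $a\ge a_0/2$. So \eqref{eq:onestep} holds with $a_*=a_0/2$. That inequality is conditional on the weights, so it is valid although $a$ is random. Hence $V\exp(\lambda\sum a/8)$, stopped before the first resampling that fails these conditions, is a supermartingale.

At the end of a short window other than the last, $\sum a\ge A_1\ell$. Take $A_1$ large. Then, outside an event of probability $NM^2e^{-\lambda A_1\ell/8}\le\delta/2$, every such window completed with regular paths ends without coexistence. The next level is then at most $\max\{\Delta,3\Delta'/4\}$. We work outside this event.

\paragraph{Counting the windows.} There are at most $T/\tau$ long windows. By regularity, one of length $t$ multiplies the level by at most $1+t/\tau$. Together they raise the logarithm of the level by at most $T/\tau$. Initially, $\log(\Delta'/\Delta)\le\log(2LD/\Delta)\le C/\tau$. So at most $C/\tau$ short windows have level at least $4\Delta/3$. Every other window except the last has length at least $3A_1\ell/(4\Delta)$. In all, there are at most $C\Delta/\ell$ windows.

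Each window adds at most $2A_1\ell$ to $\Gamma$ before its final resampling, and at most $\log M$ at that resampling. Thus $\Gamma\le C_1\Delta$ until an irregular path is proposed, with $C_1$ independent of $A_2$.

\paragraph{Conclusion.} Take for $E$ in \eqref{eq:super} the set of irregular paths. When the first such path is proposed, the process is at least $e^{-C_1\Delta}$. By the maximal inequality, this has probability at most $M^2e^{C_1\Delta}\G(\text{irregular})$. By \eqref{eq:irreg} and $1/\tau\le\Delta$, that is at most $\delta/2$ for large $A_2$ and small $c_*$. So $\Gamma\le C_1\Delta$ at time $T$ with probability at least $1-\delta$. Using \eqref{eq:super} for a general set gives $\Q(E)\le\delta+Me^{C_1\Delta}\G(E)$. \qed

\subsection{Proof of the corollaries}

\begin{proof}[Proof of Corollary~\ref{cor:coupling}]
Let $E\subset\R^d$ be closed, and let $E^r$ be its closed $r$-neighbourhood. If $\Q_T(E)>2\delta$, then \eqref{eq:main} gives $\G_T(E)\ge\delta^2e^{-2CK}$. Since $\log(1/\delta)\le K$, \eqref{eq:enlarge} then gives $\G_T(E^r)\ge1-\delta$ for $r=C'\sqrt K$. Hence $\Q_T(E)\le\G_T(E^r)+2\delta$ for all closed $E$. By the theorem of \citet{strassen1965}, this is equivalent to the existence of a coupling with $\PP(|X-X'|>r)\le2\delta$.
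\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:exp}]
Take $\delta=e^{-cD}$; the claim is trivial if $\delta>1/2$. Then $\ell\le2cD$ and $K\le3\sqrt c\,D$. For small $c$, Theorem~\ref{thm:main} or Theorem~\ref{thm:ess} gives $\Q_T(E)\le e^{-cD}+e^{-\varepsilon D/4}\le2e^{-cD}$.
\end{proof}

\section{Gaussian examples}

\subsection{Proof of Proposition~\ref{prop:denoise}}

The functions $F$ and $\cL F$ are linear combinations of $|x|^2$, $x\cdot\mathbf y$, $|\mathbf y|^2$ and $d$, with bounded coefficients. The law $\nu$ is Gaussian. So Assumption~\ref{ass:lip} holds.

Put $r_t=e^{-(T-t)}/\sigma^2$ and $\hat\Sigma_t=1/(1+r_t)$. Then $\nu$ and $\pi^\star$ have covariances $\hat\Sigma_0I_d$ and $\hat\Sigma_TI_d$. Under $\G$, the state $X_t$ is Gaussian with covariance $\Sigma_tI_d$, where $\Sigma'=1-(1+2r)\Sigma$ and $\Sigma_0=\hat\Sigma_0$. Since $\hat\Sigma'=-r\hat\Sigma^2$,
\[
(\hat\Sigma-\Sigma)'=-(1+2r)(\hat\Sigma-\Sigma)+r\hat\Sigma(1-\hat\Sigma).
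\]
The last term is positive. So $\Sigma_T<\hat\Sigma_T$, with a gap that depends only on $\sigma$ and $T$.

Let $\mu$ be the mean of $\G_T$, and let $E=\{x:|x-\mu|^2\ge d(\Sigma_T+\hat\Sigma_T)/2\}$. A noncentral $\chi^2$ variable stochastically dominates the central one. Hence the Chernoff bounds for $\chi^2_d$ give $\G_T(E)\le e^{-\varepsilon d}$ and $\pi^\star(E)\ge1-e^{-\varepsilon d}$, for some $\varepsilon=\varepsilon(\sigma,T)>0$. Corollary~\ref{cor:exp} completes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:sharp}}

Let $\epsilon>0$ be a small universal constant, fixed below. Choose a smooth function $\chi$ on $[0,1]$ with $\chi(t)=t-1$ for $t\ge\epsilon$ and $\chi(0)+\int_0^1\chi=0$. This is possible by adding a multiple of a bump near $0$. Set
\[
U_t(x)=\sqrt d\,(1+\chi(t))\,x_1,\qquad\text{so that}\qquad
F_t(x)=\sqrt d\,\chi'(t)\,x_1+\tfrac d2(1+\chi(t))^2 .
\]
Assumption~\ref{ass:lip} holds. Under $\G$, the first coordinate has mean $\mu_t=\sqrt d\,(1+t+\chi(0)+\int_0^t\chi)$. Thus $\mu_1=2\sqrt d$ and $\G_T=\mathcal N(2\sqrt d\,e_1,2I_d)=\pi^\star$.

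Subtract $\mu_t$ from the first coordinates of the particles. The resulting positions start from $\mathcal N(0,1)$ and move as Brownian motions. Let $\bar x_k$ be their average after selection at $t_k$. The expected maximum of $M\ge2$ independent standard Gaussian variables lies between $c_1\sqrt{\log M}$ and $\sqrt{2\log M}$, for a universal $c_1>0$.

\paragraph{The first steps.} Let $k_*=\lceil\epsilon N\rceil$. Every position is at least the smallest initial position plus the smallest increment of each step. Therefore
\begin{equation}\label{eq:early}
\E\bar x_{k_*}\ge-\sqrt{2\log M}\,\big(1+k_*/\sqrt N\big).
\end{equation}

\paragraph{The later steps.} Let $k\ge k_*$, and condition on the positions $x^1,\dots,x^M$ at time $t_k$. Let $B^i$ be the Brownian increment of particle $i$ during the step, and let $Z^i=h^{-1}\int_0^hB^i_t\,\dd t$. Then $Z^i\sim\mathcal N(0,h/3)$, $\E[B^i_h\mid Z^i]=\frac32Z^i$, and $w_i\propto\exp(h\sqrt d\,(x^i+Z^i))$. Hence
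\[
\E\bar x_{k+1}=\E\sum_iw_i(x^i+Z^i)+\frac12\,\E\sum_iw_iZ^i .
\]
The last term is nonnegative, because $w_i$ increases with $Z^i$. The entropy of $w$ is at most $\log M$, so
\[
\sum_iw_i(x^i+Z^i)\ge\max_i(x^i+Z^i)-\frac{\log M}{h\sqrt d}.
\]
Bound the maximum from below by its value at the index that maximizes $Z^i$, which is uniformly distributed. This gives
\[
\E\bar x_{k+1}\ge\bar x_k+c_1\sqrt{\frac{\log M}{3N}}-\frac{N\log M}{\sqrt d}
\ge\bar x_k+\frac{c_1}2\sqrt{\frac{\log M}{3N}},
\]
provided that $N^3\log M\le c_1^2d/12$.

\paragraph{Conclusion.} Let $x^{\rm out}$ be the centred first coordinate of the output. Sum the last inequality over $k$ and use \eqref{eq:early}. For small $\epsilon$ and large $N$, we get $\E x^{\rm out}\ge c_2\sqrt{N\log M}$.

On the other hand, $|x^{\rm out}|$ is at most the largest initial absolute value plus the largest absolute increment of each step. So $\|x^{\rm out}\|_2\le C\sqrt{N\log M}$, which proves the two bounds on the bias. By the Paley--Zygmund inequality applied to the positive part of $x^{\rm out}$, the half-space
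\[
E=\big\{x:x_1-\mu_1\ge\tfrac12c_2\sqrt{N\log M}\big\}
\]
has $\Q_T(E)\ge c$. The Gaussian tail bound gives $\G_T(E)\le\exp(-c_2^2N\log M/16)$. \qed

\end{document}
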